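\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{On the K-means Optimality of Convex Clustering Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex clustering was proposed as a convex relaxation of k-means clustering. Its known guarantees describe the shapes of its clusters or the recovery of well-separated ones. They do not say how good its solutions are for the k-means problem. We answer this question for every dataset, dimension and hyperparameter. We prove that whenever convex clustering returns $k$ clusters whose sizes differ by at most one, they are the unique global optimum of k-means. If the sizes range from $m$ to $M$ with $m<M\le 8m/3$, the worst-case approximation ratio is exactly $M(M-1)/(m(m+1))$. For larger $M$ it is at most cubic in $M/m$, and this order is attained. We also show that every solution is within a sharp factor $3/2$ of the best partition with the same cluster sizes. As consequences, we obtain certificates of global optimality that can be read from the solution path, and a guarantee for noise removal.
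\end{abstract}

\noindent\textbf{Keywords:} Convex clustering, k-means clustering, global optimality, approximation ratio.

\section{Introduction}

The k-means problem is NP-hard even for two clusters \citep{Aloise09}, and its usual algorithms stop at local optima. Convex clustering \citep{Pelckmans05,Hocking11,Lindsten11} replaces it with a convex problem that can be solved to optimality. The solution is then optimal for the replacement, and one would like to know what it is worth for the original problem. The formulation gives no answer. Convex clustering changes the objective function, and its optimal value is not a lower bound on the k-means cost.

We study the unweighted formulation. For samples $x_1,\dots,x_n\in\R^d$ and a hyperparameter $\lambda>0$, it computes prototypes
\begin{equation}\label{eq:cc}
(\bar u_1,\dots,\bar u_n)=\arg\min_{u_i\in\R^d}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{j<i}\|u_i-u_j\|,
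\end{equation}
where the norm is Euclidean. It returns the partition $\cV$ of $\{1,\dots,n\}$ that groups samples with equal prototypes. The k-means cost of a partition $\cS$ is
\[
W(\cS)=\sum_{S\in\cS}W(S),\qquad W(S)=\sum_{i\in S}\|x_i-c(S)\|^2,
\]
where $c(S)$ is the mean of the samples in $S$. We write $\OPT_k$ for the smallest cost of a partition into at most $k$ parts.

So far, the two methods have been related at the level of formulations. \citet{Lindsten11} derived (\ref{eq:cc}) as a convexification of k-means. \citet{Tan15} showed that its nonconvex $l_0$ version is k-means with an additional penalty on cluster sizes. Most results on the solutions of (\ref{eq:cc}) give conditions for recovering planted clusters \citep{Zhu14,Panahi17,Jiang20,Sun21}. The solutions are nested as $\lambda$ grows \citep{Chiquet17}. \citet{Dunlap24} characterized them exactly and proved that nearby balls cannot be separated. For k-means, certificates of optimality come from other relaxations, mainly the semidefinite program of \citet{Peng07}, which is tight under separation conditions \citep{Awasthi15,Iguchi17,Li20}. Similar relaxations handle prescribed cluster sizes \citep{Ruj19}.

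The closest work is that of \citet{Nguyen21}, who asked how the \emph{solutions} of convex clustering relate to those of k-means. They proved that a cluster of size $n_l$ lies in a ball of radius $\lambda(n_l-1)$ around its mean, and that these balls are more than $2\lambda$ apart. Since k-means produces Voronoi cells, they concluded that the methods differ fundamentally. To our knowledge, no bound on $W(\cV)/\OPT_k$ for general data was known, even for two clusters of equal size.

In this paper, we bound this ratio using only the cluster sizes. Suppose that convex clustering returns $k$ clusters, the smallest of size $m$ and the largest of size $M$. We prove that
\begin{equation}\label{eq:rho}
W(\cV)\le\rho(m,M)\,\OPT_k,\qquad
\rho(m,M)=\max\left\{1,\ \frac{M(M-1)}{m(m+1)},\ \frac{3M^3}{4m(m+1)(2m+1)}\right\}.
\end{equation}
Nothing is assumed about the data, and the bound does not depend on $k$, $d$ or $\lambda$. In particular, \emph{a solution whose cluster sizes differ by at most one is the unique global optimum of k-means}. The optimum here is over all partitions into $k$ parts, balanced or not. The bound is \emph{the exact worst case} for $M\le 8m/3$, and has the right order beyond that. We also prove three further results: 1) every solution is within a sharp factor $3/2$ of the best partition with the same sizes, 2) a solution that stays unchanged over a long enough range of $\lambda$ is the k-means optimum, whatever its sizes, and 3) discarding singleton clusters as noise approximates trimmed k-means. All these results concern the partitions that convex clustering does return. For a given $k$ it may return none with $k$ clusters, so there is no conflict with NP-hardness.

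Section 2 compares a solution with an arbitrary partition and obtains the factor $3/2$. Section 3 proves (\ref{eq:rho}) and its tightness. Section 4 derives consequences, and Section 5 gives examples that delimit the results. We close with a summary and open questions.

\section{Convex Clustering Approximates K-means with Given Sizes}

\textbf{Notations.} Let $\cV=\{V_1,\dots,V_k\}$ be the partition returned at $\lambda$. Cluster $V_l$ has size $n_l$, mean $c_l$ and prototype $p_l$. Let $e_{lo}=(p_l-p_o)/\|p_l-p_o\|$ for $l\ne o$, and $e_{ll}=0$. We call a family of vectors $(z_{ij})$ \emph{admissible} if $z_{ij}=-z_{ji}$ and $\|z_{ij}\|\le1$ for all $i,j$.

For each $l$, let $\lambda_l\in(0,\lambda]$ be any hyperparameter at which $V_l$ is one of the returned clusters, and let $\theta=\max_l\lambda_l/\lambda$. The choice $\lambda_l=\lambda$, with $\theta=1$, is always allowed. Smaller values, when available, give stronger bounds.

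\subsection{Optimality Condition}

The first lemma is the known optimality condition of (\ref{eq:cc}), in the form that we need \citep{Chiquet17,Jiang20,Nguyen21,Dunlap24}.

\begin{lemma}\label{lem:kkt}
\textbf{(Optimality condition.)} A partition $\cV$ is returned at $\lambda$ if and only if there are distinct points $p_1,\dots,p_k$ and an admissible family $(z_{ij})_{i,j\in V_l}$ for each $l$ such that
\begin{equation}\label{eq:kkt}
c_l=p_l+\lambda\sum_o n_oe_{lo},\qquad x_i=c_l+\lambda\sum_{j\in V_l}z_{ij}\quad(i\in V_l).
\end{equation}
\end{lemma}

\begin{proof}
The objective is strictly convex. The point with $u_i=p_l$ for $i\in V_l$ is its minimizer exactly when zero is a subgradient there, that is, when
\[
x_i=p_l+\lambda\sum_on_oe_{lo}+\lambda\sum_{j\in V_l}z_{ij}\quad(i\in V_l)
\]
for some admissible families. The last sum averages to zero over $i\in V_l$, so this is equivalent to (\ref{eq:kkt}).
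\end{proof}

\noindent\textbf{Collinear construction.} Our tight examples come from Lemma \ref{lem:kkt}. Fix sizes $n_1,\dots,n_k$, a unit vector $e$ and $\epsilon>0$. Take $\lambda=1$ and $p_l=l\epsilon e$. Then (\ref{eq:kkt}) gives
\begin{equation}\label{eq:line}
c_{l+1}-c_l=(n_l+n_{l+1}+\epsilon)e,
\end{equation}
and any admissible families define a dataset on which $\cV$ is returned. If all $\|z_{ij}\|\le\theta\le1$, then $\cV$ is also returned at hyperparameter $\theta$. To see this, use $z_{ij}/\theta$ and the prototypes $p_l+(1-\theta)\sum_on_oe_{lo}$, which lie in the same order on the line.

Both sums in (\ref{eq:kkt}) have the same form, and the next lemma bounds their second moments. The vectors in its second part are known in statistics as spatial ranks \citep{Mottonen95}.

\begin{lemma}\label{lem:moment}
Let $N_1,\dots,N_j>0$ have sum $\nu$, let $(z_{ab})$ be admissible, and let $y_a=\sum_bN_bz_{ab}$.
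\begin{enumerate}
\item We have $\sum_aN_ay_a=0$, $\|y_a\|\le\nu-N_a$ and $\sum_aN_a\|y_a\|^2\le\nu\sum_{a<b}N_aN_b$.
\item If $z_{ab}=(p_a-p_b)/\|p_a-p_b\|$ for distinct points $p_a$, then $\sum_aN_a\|y_a\|^2\ge\frac13(\nu^3-\sum_aN_a^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=\sum_aN_a\|y_a\|^2$. By antisymmetry, for any vectors $v_a$,
\begin{equation}\label{eq:pairs}
\sum_aN_a\langle v_a,y_a\rangle=\sum_{a<b}N_aN_b\langle v_a-v_b,z_{ab}\rangle.
\end{equation}

\textbf{Part 1.} The first two claims follow from antisymmetry and the triangle inequality. The first implies $\sum_{a<b}N_aN_b\|y_a-y_b\|^2=\nu Y$. Taking $v_a=y_a$ in (\ref{eq:pairs}) and applying the Cauchy--Schwarz inequality gives $Y^2\le\nu Y\sum_{a<b}N_aN_b$.

\textbf{Part 2.} Expanding the squares gives
\[
Y=\sum_{a\ne b}N_aN_b^2+2\sum_{a<b<c}N_aN_bN_c(\cos\alpha+\cos\beta+\cos\gamma),
\]
where $\alpha,\beta,\gamma$ are the angles of the possibly flat triangle $p_ap_bp_c$. They sum to $\pi$, so
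\[
\cos\alpha+\cos\beta+\cos\gamma=1+4\sin\tfrac\alpha2\sin\tfrac\beta2\sin\tfrac\gamma2\ge1.
\]
Replacing each sum of cosines by $1$ gives $\frac13(\nu^3-\sum_aN_a^3)$.
\end{proof}

\subsection{Comparison with Another Partition}

\textbf{Notation.} Let $\cS=\{S_a\}$ be any partition. We call its parts \emph{blocks}, and write $s_a=|S_a|$. A nonempty intersection $V_l\cap S_a$ is a \emph{cell}. Let $N_{la}=|V_l\cap S_a|$, and let $W_0$ be the k-means cost of the partition into cells. Sums involving cells run over nonempty ones.

Both $\cV$ and $\cS$ are obtained by joining cells. The next lemma bounds the cost of the first joining from above and that of the second from below. The bounds are linked by numbers $q_{la}$, which measure how far each cell lies from the mean of its cluster.

\begin{lemma}\label{lem:compare}
\textbf{(Comparison.)} There are numbers $q_{la}\in[0,1]$, one for each cell, with the following properties.
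\begin{enumerate}
\item With $Y_l=\sum_aN_{la}(n_l-N_{la})^2q_{la}^2$,
\begin{equation}\label{eq:rows}
W(\cV)-W_0=\sum_l\lambda_l^2Y_l,\qquad Y_l\le n_l\sum_{a<b}N_{la}N_{lb}\le\frac12\Big(n_l^3-\sum_aN_{la}^3\Big).
\end{equation}
\item With $Z_a=\frac13\big(s_a^3-\sum_lN_{la}^3\big)+2\sum_lN_{la}(s_a-N_{la})(n_l-N_{la})(1-q_{la})$,
\begin{equation}\label{eq:cols}
W(\cS)-W_0\ge\lambda^2\sum_aZ_a.
\end{equation}
This inequality is strict if some block meets two clusters.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_{la}=c(V_l\cap S_a)-c_l$. We use the decomposition
\[
W(A)=\sum_CW(C)+\sum_C|C|\,\|c(C)-c(A)\|^2,
\]
which holds whenever the sets $C$ partition $A$.

\textbf{Part 1.} Apply Lemma \ref{lem:kkt} at $\lambda_l$ and average over a cell of $V_l$. This gives $w_{la}=\lambda_l\sum_bN_{lb}\bar z_{ab}$, where $\bar z_{ab}$ is the average of $z_{ij}$ over $i\in V_l\cap S_a$ and $j\in V_l\cap S_b$. The family $(\bar z_{ab})$ is admissible. By Lemma \ref{lem:moment}, we can write
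\[
\|w_{la}\|=\lambda_l(n_l-N_{la})q_{la},\qquad q_{la}\in[0,1],
\]
taking $q_{la}=0$ if $N_{la}=n_l$. Then $\sum_aN_{la}\|w_{la}\|^2=\lambda_l^2Y_l$, which gives the equality in (\ref{eq:rows}). The first inequality is Part 1 of Lemma \ref{lem:moment}. The second holds because $2n_l\sum_{a<b}N_{la}N_{lb}=n_l^3-n_l\sum_aN_{la}^2$ and $N_{la}\le n_l$.

\textbf{Part 2.} Fix a block $S$ and drop the index $a$. Put $N_l=0$ and $w_l=0$ for clusters that miss $S$. The idea is to test the cell means against the ranks of their prototypes \emph{within the block},
\[
\sigma_l=\sum_oN_oe_{lo}.
\]
Since $\sum_lN_l\sigma_l=0$ and $\|v\|^2\ge2\lambda\langle v,\sigma_l\rangle-\lambda^2\|\sigma_l\|^2$ for every $v$,
\begin{equation}\label{eq:test}
\sum_lN_l\|c_l+w_l-c(S)\|^2\ge2\lambda\sum_lN_l\langle c_l+w_l,\sigma_l\rangle-\lambda^2\sum_lN_l\|\sigma_l\|^2.
\end{equation}
By (\ref{eq:kkt}), $c_l=p_l+\lambda\sigma_l+\lambda g_l$, where $g_l=\sum_t(n_t-N_t)e_{lt}$ collects the samples outside $S$. We bound the contributions of $p_l$, $g_l$ and $w_l$ in turn. By (\ref{eq:pairs}),
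\begin{equation}\label{eq:proto}
\sum_lN_l\langle p_l,\sigma_l\rangle=\sum_{l<o}N_lN_o\|p_l-p_o\|\ge0.
\end{equation}
For $l\ne o$ and every $t$ we have $\langle e_{lt}-e_{ot},e_{lo}\rangle\ge0$, because $e_{lt}$ and $e_{ot}$ are subgradients of the convex function $\|\cdot-p_t\|$ at $p_l$ and $p_o$. This is the inequality that \citet{Nguyen21} used to separate bounding balls. For $t=l$ and $t=o$ the inner product equals $1$. Hence, by (\ref{eq:pairs}) again,
\[
\sum_lN_l\langle g_l,\sigma_l\rangle\ge\sum_{l<o}N_lN_o\big((n_l-N_l)+(n_o-N_o)\big)=\sum_lN_l(s-N_l)(n_l-N_l).
\]
Finally, $\|\sigma_l\|\le s-N_l$ and $\lambda_l\le\lambda$ give
\[
\sum_lN_l\langle w_l,\sigma_l\rangle\ge-\lambda\sum_lN_l(s-N_l)(n_l-N_l)q_l.
\]
So the right side of (\ref{eq:test}) is at least
\[
\lambda^2\sum_lN_l\|\sigma_l\|^2+2\lambda^2\sum_lN_l(s-N_l)(n_l-N_l)(1-q_l),
\]
which is at least $\lambda^2Z$ by Part 2 of Lemma \ref{lem:moment}. Summing over blocks gives (\ref{eq:cols}). If $S$ meets two clusters, then (\ref{eq:proto}) is strict.
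\end{proof}

\subsection{Partitions with Given Sizes}

\begin{theorem}\label{thm:sizes}
\textbf{(Given cluster sizes.)} Let $\cS$ be any partition with the same sizes as $\cV$, or more generally with $\sum_as_a^3\ge\sum_ln_l^3$. Then
\[
W(\cV)\le\max\{1,\tfrac32\theta^2\}\,W(\cS)\le\tfrac32W(\cS).
\]
For every $\theta\in(0,1]$ there are examples in which $\cS$ has the same sizes as $\cV$ and $W(\cV)/W(\cS)$ is arbitrarily close to $\frac32\theta^2$.
\end{theorem}

Thus convex clustering always makes nearly the best use of the cluster sizes it has chosen. It can be much worse than k-means only through its choice of sizes.

\begin{proof}
Keep only the first term of $Z_a$. By Lemma \ref{lem:compare},
\[
W(\cV)-W_0\le\frac{\theta^2\lambda^2}2\Big(\sum_ln_l^3-\sum_{l,a}N_{la}^3\Big)\le\frac{\theta^2\lambda^2}2\Big(\sum_as_a^3-\sum_{l,a}N_{la}^3\Big)\le\frac32\theta^2\big(W(\cS)-W_0\big).
\]
The bound follows since $0\le W_0\le W(\cS)$.

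For tightness, use the collinear construction with one cluster of size $j$ followed by $j$ singletons. In the large cluster let $z_{ii'}=\theta(f_i-f_{i'})/\sqrt2$, with $f_1,\dots,f_j$ orthonormal. Then $W(\cV)=\theta^2j^2(j-1)/2$. Let $\cS$ break this cluster into singletons and join the other $j$ samples. These are equally spaced at distance $2+\epsilon$, so $W(\cS)=(2+\epsilon)^2j(j^2-1)/12$. Let $\epsilon\to0$ and $j\to\infty$.
\end{proof}

\section{K-means Optimality}

This section proves the main result (Theorem \ref{thm:main}), in which $\cS$ may have any sizes. Even for equal cluster sizes, the proof above loses a factor $3/2$. We remove the loss with the second term of $Z_a$. The reason this works is that the cells of one cluster cannot all have $q_{la}=1$ once there are three or more of them.

\medskip\noindent\textbf{Notation.} Let $m=\min_ln_l$ and $M=\max_ln_l$. Define
\[
\mu=\frac{m(m+1)(2m+1)}3,\qquad\varphi(t)=m(m+1)t-\frac{t^3-t}3.
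\]
Expanding shows that
\begin{equation}\label{eq:h}
h(t):=\mu-\varphi(t)=\tfrac13(t-m)(t-m-1)(t+2m+1).
\end{equation}
Thus $\varphi(m)=\varphi(m+1)=\mu$, and $h\ge0$ at all nonnegative integers. For real $\nu\ge m$ let $\hat\nu=\min\{\nu,m+1\}$. We assign to a cell of size $N$, in a cluster of size $\nu$, the value
\[
\Phi_\nu(N,q)=
\begin{cases}
\varphi(N)+N(m-N)(\hat\nu-N)(1-q^2),&0\le N\le m,\\
\mu,&N\ge m.
\end{cases}
\]
In this notation, the third term of $\rho(m,\nu)$ in (\ref{eq:rho}) is $\nu^3/(4\mu)$.

\subsection{Counting over Cells}

\textbf{Observation.} We can sum the values of all cells by blocks or by clusters. We show that the values in a block exceed $\mu$ by at most $Z_a$, while those in a cluster exceed $\mu$ by at least $Y_l/\rho(m,n_l)$. If there are no more blocks than clusters, $\mu$ drops out. It acts as a Lagrange multiplier for the number of parts, as in the analysis of facility location \citep{Jain01}.

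\begin{lemma}\label{lem:block}
\textbf{(Blocks.)} Every block satisfies $Z_a\ge\sum_l\Phi_{n_l}(N_{la},q_{la})-\mu$.
\end{lemma}

\begin{proof}
Drop the index $a$. Let $N_l'=\min\{N_l,m\}$ and $s'=\sum_lN'_l$. The expression $(\sum_lN_l)^3-\sum_lN_l^3$ is a polynomial with nonnegative coefficients, so
\[
\frac13\Big(s^3-\sum_lN_l^3\Big)\ge\frac13\Big(s'^3-\sum_lN_l'^3\Big)=\sum_l\varphi(N'_l)-\varphi(s')=\sum_l\varphi(N_l')-\mu+h(s').
\]
In the second term of $Z$, discard the cells with $N_l\ge m$, and use $s\ge s'$ and $n_l\ge\hat n_l$ in the others. Give each remaining cell the fraction $N_l/s'$ of $h(s')\ge0$. It then suffices to show, for a cell with $N_l<m$, that
\begin{equation}\label{eq:cell}
\frac{h(s')}{s'}+2yB(1-q)\ge DB(1-q^2),
\end{equation}
where $q=q_l$, $y=s'-N_l\ge0$, $D=m-N_l\ge1$ and $B=\hat n_l-N_l\in\{D,D+1\}$.

If $y\ge D$, then (\ref{eq:cell}) follows from $2(1-q)\ge1-q^2$. If $y<D$, then $s'<m$, and (\ref{eq:h}) gives
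\[
\frac{h(s')}{s'}\ge(m-s')(m+1-s')=(D-y)(D+1-y)\ge\frac{D+1}D(D-y)^2\ge\frac BD(D-y)^2.
\]
The left side of (\ref{eq:cell}) is therefore at least
\[
\frac BD\big((D-y)^2+2yD(1-q)\big)=\frac BD\big((y-Dq)^2+D^2(1-q^2)\big)\ge DB(1-q^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cluster}
\textbf{(Clusters.)} Let $N_1,\dots,N_j$ be positive integers with sum $\nu\ge m$, and let $q_a\in[0,1]$. Put $Y=\sum_aN_a(\nu-N_a)^2q_a^2$ and $P=\sum_{a<b}N_aN_b$. If $Y\le\nu P$, then
\begin{equation}\label{eq:cluster}
\sum_a\Phi_\nu(N_a,q_a)-\mu\ge\frac Y{\rho(m,\nu)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=1/\rho(m,\nu)$, so that
\[
\kappa\le1,\qquad\kappa\nu(\nu-1)\le m(m+1),\qquad\kappa\nu^3\le4\mu.
\]
On $[0,m]$ we have $\Phi_\nu\ge\varphi$, and $\varphi(N)/N=m(m+1)+(1-N^2)/3$ is concave. We prove the first three cases for real $N_a$, since the fourth is obtained from them by scaling.

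\textbf{Case 1:} all $N_a\ge1$, and one of them, say $N_1$, is at least $m$. The first cell has value $\mu$, and $Y\le\nu P\le\nu\sum_{a\ge2}N_a(\nu-N_a)$. So it suffices to show that
\[
\Phi_\nu(N,q)\ge\kappa\nu N(\nu-N)\quad\text{for all }N\ge1.
\]
For $N\ge m$ this holds because the right side is at most $\kappa\nu^3/4\le\mu$. For $1\le N\le m$, compare the concave function $\varphi(N)/N$ with the affine function $\kappa\nu(\nu-N)$. The first is at least the second at $N=m$, as just shown, and at $N=1$, since $\varphi(1)=m(m+1)$. The same then holds in between.

\textbf{Case 2:} all $N_a\le m$, and $\nu\ge2m+1$. We claim that
\[
\frac{\varphi(N)}N\ge\frac\mu\nu\Big(3-\frac{2N}\nu\Big)\quad\text{for }0<N\le m.
\]
By concavity we only need to check the ends. As $N\to0$, the claim follows from $3\mu/\nu\le m(m+1)$. At $N=m$ it is equivalent to $(\nu-m)(\nu-2m)\ge0$. Multiplying by $N=N_a$ and summing gives
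\[
\sum_a\varphi(N_a)-\mu\ge2\mu\Big(1-\frac{\sum_aN_a^2}{\nu^2}\Big)=\frac{4\mu P}{\nu^2}\ge\frac{4\mu}{\nu^3}Y\ge\kappa Y.
\]

\textbf{Case 3:} all $N_a\le m-1$, and $\nu\in\{m,m+1\}$. Here $\hat\nu=\nu$, $\mu=\varphi(\nu)$ and $m-N_a\ge(\nu-N_a)/3$. The left side of (\ref{eq:cluster}) is thus at least
\[
\frac13\Big(\nu^3-\sum_aN_a^3\Big)+\frac13\Big(\sum_aN_a(\nu-N_a)^2-Y\Big)=\frac{2\nu}3\Big(\nu^2-\sum_aN_a^2\Big)-\frac Y3=\frac{4\nu P-Y}3\ge Y.
\]

\textbf{Case 4:} all $1\le N_a\le m-1$, and $m+1<\nu<2m+1$. For integers this is the only remaining case, and it forces $m\ge2$. For $t\in[m+1,2m+1]$ we have
\[
\frac{t^2}{t-1}\le\frac{(2m+1)^2}{2m}\le\frac43(2m+1),\qquad\text{and hence}\qquad\rho(m,t)=\frac{t(t-1)}{m(m+1)}.
\]
Scale the cells to sizes $tN_a/\nu$, keeping the $q_a$ fixed, where
\[
m+1\le t\le T:=\min\Big\{2m+1,\ \frac{m\nu}{\max_aN_a}\Big\}.
\]
This interval contains $\nu$, and on it all scaled sizes are at most $m$. Both $Y$ and $\nu P$ are multiplied by $(t/\nu)^3$, so the hypothesis is preserved. Since $\hat t=m+1$, inequality (\ref{eq:cluster}) for the scaled cells reads
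\[
F(t):=\sum_a\Phi_{m+1}(tN_a/\nu,q_a)-\mu-\frac{m(m+1)Y}{\nu^3}\cdot\frac{t^2}{t-1}\ge0.
\]
Case 3 gives $F(m+1)\ge0$. At $t=T$ all scaled sizes are at least $1$, and either one equals $m$ or $T=2m+1$. So Case 1 or Case 2 gives $F(T)\ge0$. Finally, $F$ is concave, because $t^2/(t-1)$ is convex for $t>1$ and
\[
\frac{\partial^2}{\partial N^2}\Phi_{m+1}(N,q)=-2Nq^2+(1-q^2)(4N-4m-2)\le0\quad\text{for }0<N<m.
\]
Therefore $F(\nu)\ge0$, which is (\ref{eq:cluster}).
\end{proof}

\subsection{Approximation Ratio}

We can now prove the main result. Its tightness is shown afterwards.

\begin{theorem}\label{thm:main}
\textbf{(K-means optimality.)} Let $\cV$ be a convex clustering solution with $k$ clusters, for any dataset and any $\lambda>0$. Let
\[
\Gamma=\max_l\Big(\frac{\lambda_l}\lambda\Big)^2\rho(m,n_l),\qquad\text{so that}\qquad\Gamma\le\theta^2\rho(m,M)\le\rho(m,M).
\]
\begin{enumerate}
\item We have $W(\cV)\le\max\{1,\Gamma\}\,\OPT_k$. In particular, (\ref{eq:rho}) holds.
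\item If $\Gamma\le1$, then $\cV$ is the unique global optimum of k-means. This is always the case when $M\le m+1$.
\end{enumerate}
\end{theorem}

Problem (\ref{eq:cc}) contains neither $k$ nor any constraint on sizes. Nevertheless, counting the samples in its clusters can be enough to prove that an instance of k-means has been solved exactly.

\begin{proof}
Let $\cS\ne\cV$ have at most $k$ blocks. Some block meets two clusters, since otherwise $\cS$ would be a proper refinement of $\cV$ and have more than $k$ blocks. Apply (\ref{eq:cols}), Lemma \ref{lem:block} and Lemma \ref{lem:cluster} in this order. The hypothesis of Lemma \ref{lem:cluster} holds by (\ref{eq:rows}). We obtain
\begin{align*}
W(\cS)-W_0&>\lambda^2\sum_aZ_a\ \ge\ \lambda^2\Big(\sum_{l,a}\Phi_{n_l}(N_{la},q_{la})-k\mu\Big)\\
&=\lambda^2\sum_l\Big(\sum_a\Phi_{n_l}(N_{la},q_{la})-\mu\Big)\\
&\ge\lambda^2\sum_l\frac{Y_l}{\rho(m,n_l)}\ \ge\ \frac1\Gamma\sum_l\lambda_l^2Y_l\ =\ \frac{W(\cV)-W_0}\Gamma.
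\end{align*}
Since $0\le W_0\le W(\cS)$, this gives $W(\cV)<\max\{1,\Gamma\}W(\cS)$. Part 1 and the uniqueness in Part 2 follow. Lastly, $\rho(m,M)=1$ for $M\le m+1$, because $3(m+1)^2\le4m(2m+1)$ for all $m\ge1$.
\end{proof}

\begin{theorem}\label{thm:tight}
\textbf{(Tightness.)} Fix a dimension $d\ge1$ and sizes $n_1,\dots,n_k$ with $M\ge m+2$. Let $R$ be the smallest constant such that $W(\cV)\le R\,\OPT_k$ for all convex clustering solutions in $\R^d$ with these sizes.
\begin{enumerate}
\item We have $R\ge\frac{M(M-1)}{m(m+1)}>1$. If $M\le8m/3$, then $R=\frac{M(M-1)}{m(m+1)}=\rho(m,M)$.
\item If at least two clusters have size $m$, then $R\ge\frac{M\lfloor M^2/4\rfloor}{2m^3}$, and $\frac8{27}\rho(m,M)\le R\le\rho(m,M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the collinear construction with $n_1=M$ and $n_2=m$. In all clusters other than $V_1$ we take $z_{ij}=0$, so that their samples lie at their means.

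\textbf{Part 1.} Pick $i\in V_1$. Let $z_{ij}=-z_{ji}=e$ for all other $j\in V_1$, and let the remaining vectors be zero. This is the configuration by which \citet{Nguyen21} showed that bounding balls are tight. Sample $i$ lies at $c_1+(M-1)e$ and the others at $c_1-e$, so $W(\cV)=M(M-1)$. By (\ref{eq:line}), $x_i$ is at distance $m+1+\epsilon$ from $c_2$. Moving it to $V_2$ gives a partition of cost $\frac m{m+1}(m+1+\epsilon)^2$. Letting $\epsilon\to0$ gives the lower bound.

The second term of $\rho(m,M)$ is at least the third exactly when
\[
M+1+\frac1{M-1}\le\frac{8m}3+\frac43.
\]
This holds if $4\le M\le8m/3$. The conditions $m+2\le M\le8m/3$ force $m\ge2$, and hence $M\ge4$. Theorem \ref{thm:main} then gives equality.

\textbf{Part 2.} Let also $n_3=m$. Divide $V_1$ into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Let $z_{ij}=-z_{ji}=e$ for $i$ in the first group and $j$ in the second, and let $z_{ij}=0$ within groups. The groups sit at two points a distance $M$ apart, so $W(\cV)=M\lfloor M^2/4\rfloor$. Separating the groups and joining $V_2$ with $V_3$ gives $k$ blocks of total cost $\frac m2(2m+\epsilon)^2$. Letting $\epsilon\to0$ gives the first claim. Since $\lfloor M^2/4\rfloor\ge2M^2/9$, we get $R\ge M^3/(9m^3)$. The third term of $\rho(m,M)$ is at most $3M^3/(8m^3)\le\frac{27}8R$, and the other two are at most $R$ by Part 1.
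\end{proof}

Repeated samples are used only for simplicity. A small generic perturbation of the $z_{ij}$ among admissible families makes the samples distinct and changes the costs arbitrarily little.

\section{General Characteristics}

We now draw consequences for cluster sizes, for the solution path and for data with noise.

\subsection{Which cluster sizes guarantee the optimum?}

Theorems \ref{thm:main} and \ref{thm:tight} together give a complete answer.

\begin{corollary}\label{cor:iff}
Fix $d\ge1$ and sizes $n_1,\dots,n_k$. All convex clustering solutions in $\R^d$ with these sizes are global optima of k-means if and only if no two sizes differ by more than one.
\end{corollary}

This orders the two methods in every model with planted clusters of equal size. If convex clustering recovers the planted partition for some $\lambda$, even one chosen with knowledge of the labels, then exact k-means recovers it too. Every exact recovery theorem for (\ref{eq:cc}) in such a model is therefore also a theorem on the k-means optimum. Conversely, whenever exact k-means fails, convex clustering fails for all $\lambda$.

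\subsection{Certificates from the Solution Path}

Unequal sizes can be compensated by the range of $\lambda$ over which a solution is returned.

\begin{corollary}\label{cor:path}
Suppose that the same partition $\cV$ is returned at $\lambda'$ and at $\lambda\ge\lambda'$.
\begin{enumerate}
\item If $\lambda/\lambda'\ge\sqrt{\rho(m,M)}$, then $\cV$ is the unique global optimum of k-means. When $M\le8m/3$, it suffices that $\lambda/\lambda'\ge M/m$.
\item If $\lambda/\lambda'\ge\sqrt{3/2}$, then $\cV$ is optimal among all partitions with its cluster sizes. No smaller constant has this property.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\lambda_l=\lambda'$ in Theorems \ref{thm:main} and \ref{thm:sizes}. Note that $\rho(m,M)\le\max\{r^2,3r^3/8\}$ with $r=M/m$.
\end{proof}

For example, if $M\le1.1m$ and the partition survives a $10\%$ increase of $\lambda$, it is the k-means optimum. The test needs the exact partitions of (\ref{eq:cc}). Away from the finitely many values of $\lambda$ at which clusters merge, these can be certified from approximate solutions \citep{JiangVavasis20}.

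\subsection{Noise Removal}

Convex clustering often returns a few large clusters together with many tiny ones, which makes $m$ small. The tiny clusters can be left out. \emph{Theorems \ref{thm:sizes} and \ref{thm:main} hold for any subfamily of the clusters, viewed as a partition of the samples it covers}, with $k$, $m$ and $M$ computed in the subfamily. Indeed, the proof of Lemma \ref{lem:compare} treats one cluster or one block at a time and allows clusters that miss the block. The later steps involve only the chosen clusters.

\citet{Nguyen21} observed in experiments that convex clustering leaves noisy samples out of its large clusters. We show that it also chooses well \emph{which} samples to leave out. Let $\OPT_{k,z}$ be the optimum of trimmed k-means \citep{Cuesta97}, in which any $z$ samples are discarded and the rest are divided into at most $k$ parts.

\begin{theorem}\label{thm:trim}
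\textbf{(Noise removal.)} Suppose that $\cV$ consists of $k$ clusters with sizes between $m$ and $M$, and $z$ further singletons. Then
\[
W(\cV)\le\max\Big\{1,\ \frac32\theta^2\Big(\frac Mm\Big)^3\Big\}\OPT_{k,z}.
\]
The constant $3/2$ cannot be reduced.
\end{theorem}

\begin{proof}
Let $V_1,\dots,V_k$ be the $k$ clusters. Let $\cS$ be an optimal trimmed partition, with each discarded sample as a block of its own. Give weight $m/n_l\le1$ to each sample of $V_l$ for $l\le k$, and weight $1$ to the $z$ singletons. Let $N'_{la}$ and $s'_a$ be the total weights of cells and blocks.

The discarded samples have total weight $z-E$ for some $E\ge0$, so the other blocks have total weight $km+E$. Add empty blocks if needed, so that there are $k$ of these. Apply $t^3\ge m^3+3m^2(t-m)$ to them, and $t^3\ge1+3(t-1)$ to the discarded samples. This gives
\[
\sum_as_a'^3\ge km^3+3m^2E+z-3E\ge km^3+z.
\]
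The first term of $Z_a$ does not increase when the cell sizes are reduced. By Lemma \ref{lem:compare},
\begin{align*}
W(\cS)-W_0&\ge\frac{\lambda^2}3\Big(\sum_as_a'^3-\sum_{l,a}N_{la}'^3\Big)\ge\frac{\lambda^2}3\sum_{l\le k}\Big(\frac m{n_l}\Big)^3\Big(n_l^3-\sum_aN_{la}^3\Big)\\
&\ge\frac2{3\theta^2}\Big(\frac mM\Big)^3\big(W(\cV)-W_0\big).
\end{align*}
The bound follows as before. The example in Theorem \ref{thm:sizes} has $k=1$ and $m=M=z=j$, and shows that the constant is tight.
\end{proof}

\section{Examples}

The following examples use $\lambda=1$ and can be checked by hand with Lemma \ref{lem:kkt}.

\subsection{Difference from the semidefinite relaxation and agglomerative clustering}

Take the $14$ points $\pm1.1,\pm3.1,\dots,\pm13.1$ on a line. Convex clustering separates the negative points from the positive ones, with prototypes $\pm0.1$ and $z_{ij}=\operatorname{sign}(x_i-x_j)$. By Theorem \ref{thm:main} this is the unique 2-means optimum. For two clusters of size $m$ on a line, \citet[Theorem 3.3 of the arXiv version]{Li20} show that the partition solves the relaxation of \citet{Peng07} only if
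\[
|c_1-c_2|\ge\tau+\sqrt{\tau^2+\tfrac2m\max\{W(V_1),W(V_2)\}}.
\]
Here $\tau$ is the largest displacement of a sample from its own mean toward the other mean. In our example the left side is $14.2$ and the right side is $6+\sqrt{68}>14.24$. So convex clustering certifies an optimum for which the semidefinite relaxation is not tight.

Next take the points $0,0,3,5.2,8.2,8.2$. Convex clustering returns the first three and the last three, which is the optimum, of cost $12$. Single, complete, average and Ward linkage all join the repeated points and then join $3$ with $5.2$. None of their trees contains the optimal partition.

\subsection{Bounding balls are not enough}

Place five samples at each of $\pm1.1$ and $\pm19.1$, and divide them by sign. The two parts have size $10$. They lie in balls of radius $9$ around their means, and the balls are $2.2$ apart, as the bounding ball theorem of \citet{Nguyen21} requires. The cost is $1620$, while separating only the five leftmost samples costs less than $1229$. Hence optimality does not follow from the bounding balls. Theorem \ref{thm:main} shows that no $\lambda$ returns this partition.

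\subsection{The Euclidean penalty matters}

With the $l_1$ fusion penalty, each coordinate is a separate one-dimensional instance of (\ref{eq:cc}). Let $k$ be even and take the $2k$ points $(4.2\,l,\pm k)$, $l=1,\dots,k$. The first coordinate gives $k$ clusters of size two, by (\ref{eq:line}). The second gives one cluster, using $z_{ij}=\pm1$ between the two rows. So the $l_1$ version returns the $k$ vertical pairs, at cost $2k^3$. Pairing horizontal neighbors costs $8.82\,k$. The ratio is unbounded although all sizes are equal.

\section{Conclusions}

We have measured the solutions of unweighted convex clustering by the objective that the method was meant to relax. The findings hold for all data and all hyperparameters.
\begin{itemize}
\item A solution whose cluster sizes differ by at most one is the \emph{unique global optimum} of k-means. No other sizes guarantee optimality.
\item For sizes from $m$ to $M$ with $m<M\le8m/3$, the worst-case ratio is \emph{exactly} $M(M-1)/(m(m+1))$. For larger $M$ the worst case has order $(M/m)^3$.
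\item Every solution is within a \emph{sharp factor} $3/2$ of the best partition with its own cluster sizes.
\end{itemize}
The same inequalities give certificates from the solution path and a guarantee for trimmed k-means.

Two questions remain open. 1) We have not determined the constant in the cubic regime. Our bounds place the limiting coefficient of $(M/m)^3$ between $1/8$ and $3/8$. 2) Our proofs use equal fusion weights. It would be useful to know which objective, if any, plays the role of k-means for weighted convex clustering.

\begin{thebibliography}{99}

\bibitem[Aloise et~al.(2009)]{Aloise09}
D.~Aloise, A.~Deshpande, P.~Hansen, and P.~Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Machine Learning}, 75(2):245--248, 2009.

\bibitem[Awasthi et~al.(2015)]{Awasthi15}
P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and R.~Ward. Relax, no need to round: Integrality of clustering formulations. In \emph{Innovations in Theoretical Computer Science}, 2015.

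\bibitem[Chiquet et~al.(2017)]{Chiquet17}
J.~Chiquet, P.~Gutierrez, and G.~Rigaill. Fast tree inference with weighted fusion penalties. \emph{Journal of Computational and Graphical Statistics}, 26(1):205--216, 2017.

\bibitem[Cuesta-Albertos et~al.(1997)]{Cuesta97}
J.~A. Cuesta-Albertos, A.~Gordaliza, and C.~Matr\'an. Trimmed $k$-means: An attempt to robustify quantizers. \emph{Annals of Statistics}, 25(2):553--576, 1997.

\bibitem[Dunlap and Mourrat(2024)]{Dunlap24}
A.~Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Hocking et~al.(2011)]{Hocking11}
T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Iguchi et~al.(2017)]{Iguchi17}
T.~Iguchi, D.~G. Mixon, J.~Peterson, and S.~Villar. Probably certifiably correct $k$-means clustering. \emph{Mathematical Programming}, 165:605--642, 2017.

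\bibitem[Jain and Vazirani(2001)]{Jain01}
K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM}, 48(2):274--296, 2001.

\bibitem[Jiang and Vavasis(2020)]{JiangVavasis20}
T.~Jiang and S.~Vavasis. Certifying clusters from sum-of-norms clustering. arXiv:2006.11355, 2020.

\bibitem[Jiang et~al.(2020)]{Jiang20}
T.~Jiang, S.~Vavasis, and C.~W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Li et~al.(2020)]{Li20}
X.~Li, Y.~Li, S.~Ling, T.~Strohmer, and K.~Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. \emph{Mathematical Programming}, 179:295--341, 2020. arXiv:1710.06008.

\bibitem[Lindsten et~al.(2011)]{Lindsten11}
F.~Lindsten, H.~Ohlsson, and L.~Ljung. Just relax and come clustering! A convexification of k-means clustering. Technical report, Link\"oping University, 2011.

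\bibitem[M\"ott\"onen and Oja(1995)]{Mottonen95}
J.~M\"ott\"onen and H.~Oja. Multivariate spatial sign and rank methods. \emph{Journal of Nonparametric Statistics}, 5(2):201--213, 1995.

\bibitem[Nguyen and Mamitsuka(2021)]{Nguyen21}
C.~H. Nguyen and H.~Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

\bibitem[Panahi et~al.(2017)]{Panahi17}
A.~Panahi, D.~Dubhashi, F.~D. Johansson, and C.~Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Pelckmans et~al.(2005)]{Pelckmans05}
K.~Pelckmans, J.~De~Brabanter, J.~A.~K. Suykens, and B.~De~Moor. Convex clustering shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.

\bibitem[Peng and Wei(2007)]{Peng07}
J.~Peng and Y.~Wei. Approximating k-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, 18(1):186--205, 2007.

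\bibitem[Rujeerapaiboon et~al.(2019)]{Ruj19}
N.~Rujeerapaiboon, K.~Schindler, D.~Kuhn, and W.~Wiesemann. Size matters: Cardinality-constrained clustering and outlier detection via conic optimization. \emph{SIAM Journal on Optimization}, 29(2), 2019.

\bibitem[Sun et~al.(2021)]{Sun21}
D.~Sun, K.-C. Toh, and Y.~Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Tan and Witten(2015)]{Tan15}
K.~M. Tan and D.~Witten. Statistical properties of convex clustering. \emph{Electronic Journal of Statistics}, 9(2):2324--2347, 2015.

\bibitem[Zhu et~al.(2014)]{Zhu14}
C.~Zhu, H.~Xu, C.~Leng, and S.~Yan. Convex optimization procedure for clustering: Theoretical revisit. In \emph{Advances in Neural Information Processing Systems}, 2014.

\end{thebibliography}

\end{document}
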